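# Minimax Optimality of the Jackknife of Growing Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the jackknife for entropy and other nonsmooth functionals when its order grows with the sample size. For $n$ observations on $S$ symbols, we show that the best worst-case error of an entropy jackknife of order $k$ is of order $S/(n\min\{k,\log S\})+(\log S)/\sqrt n$, whenever the first term is small. Hence the jackknife attains the minimax rate, and logarithmic order is necessary and sufficient for the optimal sample complexity $S/\log S$. The classical weights already reach this sample complexity. The rate-optimal weights are explicit and do not depend on the functional. They also apply to power sums, and they preserve the validity of Monte Carlo variational bounds. The analysis rests on showing that the plug-in bias is a completely monotone function of the sample size.

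## 1 Introduction

Bias is the main obstacle to estimating information measures from limited data. One of the oldest remedies is the jackknife, which evaluates a statistic on subsamples of several sizes and extrapolates the results [1, 2]. It is attractive because it treats the statistic as a black box. Extrapolation of this kind is used for the entropy of neural responses [3], for variational bounds on a likelihood [4] and for the evaluation of generative models [5].

For nonsmooth functionals, the available theory is mostly negative. The benchmark is the entropy of a distribution on $S$ symbols, which can be estimated from order $S/\log S$ observations [6, 7, 8]. The delete-one jackknife needs order $S$, as does the plug-in estimator [9]. Jiao and Han [10] developed a general theory for jackknives of fixed order, and for entropy their bias bound has the same rate as for the plug-in. The known optimal estimators rely instead on polynomial approximation of the functional, or on fitting a distribution to the observed frequencies. To our knowledge, it has remained open whether any jackknife is minimax optimal, or even consistent with $o(S)$ observations.

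In this paper, we answer both questions positively and determine the role of the order. We show that a jackknife with subsample sizes $m_1,\dots,m_k$ cannot have a better worst-case bias rate than the plug-in estimator with $m_1+\dots+m_k$ observations. Conversely, explicit weights of order $k$ match, up to a constant, the bias of the plug-in with $nk$ observations, for every distribution. These weights are exponentially large in $k$, but they amplify only the nonlinear part of the fluctuations. This leaves room for $k$ of order $\log n$. The main tool is a representation of the plug-in bias as a mixture of decaying exponentials, on which the jackknife acts as a filter. It holds for a broad class of concave functions of a nonnegative mean.

## 2 Estimation with the (higher order) jackknife

Let $Z_1,\dots,Z_n$, with $n\ge2$, be i.i.d. from a distribution $P=(p_i)$ on a countable alphabet. Our main target is the entropy $H(P)=-\sum_ip_i\log p_i$, which we assume finite. The error of an estimator $T$ is
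$$\mathcal E(T,P)=\big(\mathbb E(T-H(P))^2\big)^{1/2}.$$
Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

Let $\mathcal M_S$ be the set of distributions on $S$ symbols. By [7] (see also [8]), there is $c_0\ge1$ such that, for $S\ge2$ and $n\ge c_0S/\log S$,
$$\inf_T\sup_{P\in\mathcal M_S}\mathcal E(T,P)\asymp\frac{S}{n\log S}+\frac{\log S}{\sqrt n},\tag{1}$$
where the infimum is over all estimators.

### 2.1 Plug-in and jackknife estimators

Let $\hat P_m$ be the empirical distribution of $m$ observations. The plug-in estimator $H(\hat P_m)$ has bias
$$\beta_P(m)=H(P)-\mathbb EH(\hat P_m)=\mathbb E\,\mathrm{KL}(\hat P_m\|P).$$
The bound $\mathrm{KL}\le\log(1+\chi^2)$ and Jensen's inequality give, as in [9],
$$\beta_P(m)\le\log(1+S/m),\qquad P\in\mathcal M_S.\tag{2}$$

For any functional, let $T_m$ be the average of its plug-in estimator over all subsamples of size $m$. A *jackknife of order $k$* is an estimator
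$$T=\sum_{j=1}^ka_jT_{m_j},\qquad1\le m_1<\dots<m_k\le n,\qquad\sum_{j=1}^ka_j=1,\tag{3}$$
with deterministic real weights, some of which may vanish. For entropy, $T_m$ is a sum of hypergeometric expectations, so $T$ can be computed in $O(nk)$ arithmetic operations.

Our lower bound covers all estimators (3). Our upper bounds use the sizes
$$m_j=jb,\qquad b=\lfloor n/k\rfloor\ge n/(2k),\tag{4}$$
with one of two choices of weights.

**Classical weights.** Polynomial extrapolation in $1/m$ gives the generalized jackknife of [2, 10], with
$$a_j=\prod_{i\ne j}\frac{m_j}{m_j-m_i}.\tag{5}$$
We write $T^{\rm cl}_k$ for the estimator given by (4) and (5).

**Chebyshev weights.** Let $L=\lceil k/2\rceil$, and let $U_{L-1}(\cos\theta)=\sin(L\theta)/\sin\theta$ be the Chebyshev polynomial of the second kind. Define the weights by
$$\sum_{j=1}^ka_ju^j=\pi_k(u):=u\left(\frac{U_{L-1}(\sqrt u)}{L}\right)^4.\tag{6}$$
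The right side is a polynomial of degree $2L-1\le k$, with $\pi_k(0)=0$ and $\pi_k(1)=1$. We write $T^{\rm ch}_k$ for the estimator given by (4) and (6). Throughout, $J=L^2$, so that
$$nk/8\le Jb\le nk.\tag{7}$$

## 3 The jackknife as a spectral filter

We first describe the bias of the plug-in estimator, and then the effect of the weights on it.

### The plug-in bias as a Laplace transform

Let $X_1,X_2,\dots$ be i.i.d. nonnegative variables with mean $\mu\in(0,\infty)$, and let $\bar X_m$ be the mean of the first $m$. For a concave function $f$, put
$$\beta(m)=f(\mu)-\mathbb Ef(\bar X_m)\in[0,\infty].$$

**Definition 1.** A function $f\in C^2(0,\infty)$ is *admissible* if, for some nonzero positive measure $\lambda$ on $(0,\infty)$,
$$-f''(x)=\int\frac{2}{(x+s)^3}\,d\lambda(s).$$
We set $f(0)=f(0+)$, which may be $-\infty$.

Taking $d\lambda$ proportional to $s^\alpha ds$ shows that $\log x$ (for $\alpha=0$), $x^\alpha$ (for $0<\alpha<1$) and $-x\log x$ (for $\alpha=1$) are admissible.

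**Proposition 1.** *If $f$ is admissible, there is a positive measure $\nu$ on $(0,\infty)$, depending on $f$ and the law of $X_1$, such that*
$$\beta(m)=\int e^{-mw}\,d\nu(w)\qquad\text{for all }m\ge1.$$

Taking $X_t=\mathbf 1\{Z_t=i\}$ and summing over $i$, we see that $\beta_P$ also has such a representation.

### 3.1 Residual functions

**Definition 2.** The *residual* of the jackknife (3) is $r(w)=\sum_ja_je^{-m_jw}$. A family of jackknives has *qualification at least $\theta$ at scale $M$* if $|r(w)|\le C_\theta\min\{1,(Mw)^{-\theta}\}$ for all $w>0$.

If $\beta(m_1)<\infty$, Proposition 1 gives
$$f(\mu)-\mathbb ET=\int r(w)\,d\nu(w).\tag{8}$$
The measure depends only on the estimation problem, and the residual only on the jackknife. For the classical weights, the residual can be written with the Bessel function $J_0$.

**Proposition 2.** *Let $E_1,\dots,E_k$ be independent standard exponential variables. For any distinct sizes, the weights (5) have residual*
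$$r(w)=\mathbb E\,J_0\Big(2\sqrt{w(m_1E_1+\dots+m_kE_k)}\Big).$$
*For the sizes (4), $|r(w)|\le\min\{1,(3/(nkw))^{1/4}\}$ and $\sum_j|a_j|\le6^k$.*

The Chebyshev residual is nonnegative and decays faster.

**Proposition 3.** *The weights (6) satisfy $\sum_j|a_j|\le6^k$ and*
$$0\le r(w)\le\min\{1,(Jbw)^{-2}\},\qquad r(w)\le\frac{15}{J^2}\sum_{j=1}^Jje^{-jbw}.$$

The last sum involves sample sizes up to $Jb\asymp nk$, although the estimator uses only $n$ observations.

### 3.2 Comparing the residuals

| Method | Scale | Qualification | Sum of absolute weights | $r\ge0$ |
|---|---|---|---|---|
| Plug-in | $n$ | $\infty$ | $1$ | yes |
| Classical weights | $nk$ | $\ge1/4$ | $\le6^k$ | not in general |
| Chebyshev weights | $nk$ | $\ge2$ | $\le6^k$ | yes |

Both jackknives gain a factor $k$ in scale, which is what matters for consistency. The qualification controls how much of the decay of $\beta$ our bounds retain. The entropy bias decays like $1/m$, so a qualification above one retains all of it.

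## 4 Statistical properties of the jackknife

We start with the classical weights and then give sharp results. Put
$$k_n=\lceil(\log n)/8\rceil.$$
All proofs are in the appendices.

### 4.1 Classical weights

**Theorem 1.** *For all $S,n\ge2$,*
$$\sup_{P\in\mathcal M_S}\mathcal E(T^{\rm cl}_{k_n},P)\le C\Big(\frac{S}{n\log n}\Big)^{1/4}.$$

Thus the usual generalized jackknife is uniformly consistent whenever $S=o(n\log n)$. For each fixed small accuracy it needs $O(S/\log S)$ observations, which is optimal by (1). It does not use the value of $S$. We do not claim that the exponent $1/4$ is sharp.

### 4.2 Sharp results

The Chebyshev weights give a bound for each distribution. Let $v(P)=\operatorname{Var}(\log p_{Z_1})$.

**Theorem 2.** *For every $P$ of finite entropy and every $1\le k\le k_n$,*
$$\mathcal E(T^{\rm ch}_k,P)\le C\beta_P(nk)+\sqrt{\frac{\min\{v(P),\log^2n\}}{n}}+Cn^{-0.53}.$$

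The first term is a constant times the plug-in bias with $nk$ observations. The second is at most the usual asymptotic standard deviation, with constant one. The last is $o(n^{-1/2})$. The next result shows that the dependence on $k$ cannot be improved.

**Theorem 3.** *Let $S\ge3$.*

*(i) Every jackknife (3), whatever its sizes and weights, satisfies*
$$\sup_{P\in\mathcal M_S}|\mathbb ET-H(P)|\ge c\min\Big\{1,\frac{S}{m_1+\dots+m_k}\Big\}.$$

*(ii) If $1\le k\le n$ and $n\min\{k,\log S\}\ge c_0S$, then*
$$\inf_{T\text{ of order }k}\ \sup_{P\in\mathcal M_S}\mathcal E(T,P)\asymp\frac{S}{n\min\{k,\log S\}}+\frac{\log S}{\sqrt n}.$$
*This rate is attained by $T^{\rm ch}_{\min\{k,k_n\}}$. In particular, $T^{\rm ch}_{k_n}$ attains the minimax rate (1).*

Part (i) extends the negative results for fixed order. No jackknife of bounded order is consistent with $o(S)$ observations, even if its weights are unbounded. No jackknife of order $o(\log S)$ reaches every small accuracy with $O(S/\log S)$ observations.

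### 4.3 Other functionals

The bias bound in Theorem 2 is a special case of a result in the setting of Section 3. Let $D(x)=f(\mu)+f'(\mu)(x-\mu)-f(x)$.

**Theorem 4.** *Let $f$ be admissible, $1\le k\le n$ and $\beta(b)<\infty$. The Chebyshev jackknife of $f(\bar X_n)$ satisfies*
$$0\le f(\mu)-\mathbb ET^{\rm ch}_k\le\frac{15}{J^2}\sum_{j=1}^Jj\,\beta(jb).$$
*The right side is at most*

*(i) $120A(nk)^{-\theta}$, if $\beta(m)\le Am^{-\theta}$ for all $m\ge b$, with $0<\theta\le1$;*

*(ii) $C\gamma\,\beta(nk)$, if $f(0)$ is finite, where $\gamma=D(0)/D(2\mu)$.*

For $f(x)=-x\log x$ we have $\gamma=1/(2\log2-1)$, whatever the law of $X_1$. We give two applications.

**Corollary 1 (power sums).** *Let $0<\alpha<1$, $S\ge2$ and $k=\lceil(\log S)/8\rceil\le n$. Uniformly over $\mathcal M_S$, the Chebyshev jackknife of $\sum_ip_i^\alpha$ has root mean squared error at most*
$$C_\alpha\Big(\frac{S}{(n\log S)^\alpha}+\mathbf 1\{\alpha>1/2\}\frac{S^{1-\alpha}}{\sqrt n}\Big).$$

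This is the minimax rate found in [8] for $n\gtrsim S^{1/\alpha}/\log S$ and $\log n\asymp\log S$.

The second application concerns Monte Carlo lower bounds. For importance weights $X_t$, the importance weighted bound on $\log\mu$ is $\mathcal L_m=\mathbb E\log\bar X_m$ [11]. For a pair $(z_1,y)$ with likelihood $p(y\mid z)$ and finite mutual information $I$, the contrastive bound [12] is
$$I_m=\mathbb E\log\frac{p(y\mid z_1)}{\frac1m\sum_{t=1}^mp(y\mid z_t)},$$
where $z_2,z_3,\dots$ are independent draws from the marginal of $z_1$.

**Corollary 2 (variational bounds).** *Let $1\le k\le n$ and take the weights (6).*

*(i) If $\mathcal L_b>-\infty$, then $\sum_ja_j\mathcal L_{jb}\le\log\mu$. If also $\log\mu-\mathcal L_m\le Am^{-\theta}$ for all $m\ge b$, with $0<\theta\le1$, the gap is at most $120A(nk)^{-\theta}$.*

*(ii) For every joint distribution as above, $0\le I-\sum_ja_jI_{jb}\le C(I-I_{nk})$.*

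With $k=n$, part (ii) gives a valid lower bound from $n$ likelihood evaluations. Its gap is at most a constant times that of the usual bound with $n^2$ evaluations. Corollary 2 concerns expectations, and the variance of a single Monte Carlo draw may be large when $k$ is large.

### 4.4 Related work

The closest work is [10], which studies the bias of jackknives of fixed order in the binomial model through moduli of smoothness. Higher order extrapolation is used in [5] for the Fréchet distance between Gaussians. It is applied to importance weighted bounds in [4], with the classical weights and without a guarantee that the result is a lower bound.

The rate (1) and the power sum rates are due to [7, 8], whose estimators approximate the given functional by a polynomial. Profile maximum likelihood [13] and local moment matching [14] do not depend on the functional, and their optimality guarantees require that $n$ is not too large. Hao and Orlitsky [15] compare a specially designed entropy estimator, distribution by distribution, with the plug-in on $\varepsilon n\log n$ observations, up to an additive term depending on $\varepsilon$. Theorem 2 is a guarantee of this kind for a jackknife. It pays a constant factor on the bias and yields the full rate (1). Extrapolation to $n\log n$ observations, with Bessel functions in the bias, also appears for the number of unseen species in [16].

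Residual polynomials and their qualification are standard tools for inverse problems, where degree $k$ is known to resolve the scale $k^{-2}$ [17]. Pagliana and Rosasco [18] use them to balance the bias and variance of accelerated learning algorithms. The polynomial (6) is a form of the Jackson kernel. The contour estimate in our lower bound is Newman's [19], and its first step is a Hyers–Ulam stability argument.

## 5 Conclusion

We have determined the best error rate of an entropy jackknife as a function of its order. Order $k$ has the effect of multiplying the sample size by $k$, until the limit $\log S$ that binds every estimator is reached. The same weights apply to other concave functions of a mean and preserve the sign of the bias. Our results concern rates, and we have not optimized the constants or tested the estimators numerically. It remains to find the exact rate of the classical weights and a good data-driven choice of the order.

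## 6 Appendix: filtering properties

### 6.1 The plug-in estimator

*Proof of Proposition 1.* We have $\beta(m)=\mathbb ED(\bar X_m)$, and for $x\ge0$,
$$D(x)=(x-\mu)^2\int_0^1(1-t)\,|f''(\mu+t(x-\mu))|\,dt.\tag{9}$$
Since $2(x+s)^{-3}$ is the second derivative of $1/(x+s)$, Tonelli's theorem gives
$$\beta(m)=\int\Big(\mathbb E\frac1{\bar X_m+s}-\frac1{\mu+s}\Big)d\lambda(s).$$

Fix $s>0$ and let $\phi_s(v)=-\log\mathbb Ee^{-v(X_1+s)}$. This function is smooth and concave on $(0,\infty)$, with $\phi_s(0)=0$, $\phi_s'(0+)=\mu+s$ and $\phi_s'\ge s$. Its inverse $\chi_s$ is therefore convex on $[0,\infty)$, with $\chi_s'(0+)=1/(\mu+s)$ and $\chi_s'\le1/s$. Independence, a change of variable and integration by parts give
$$\mathbb E\frac1{\bar X_m+s}=m\int_0^\infty e^{-m\phi_s(v)}dv=m\int_0^\infty e^{-mw}\chi_s'(w)\,dw=\frac1{\mu+s}+\int_0^\infty e^{-mw}\chi_s''(w)\,dw.$$
Take $\nu$ with the nonnegative density $\int\chi_s''(w)\,d\lambda(s)$. ∎

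### 6.2 Classical weights

*Proof of Proposition 2.* Partial fractions give
$$\prod_j(1+m_jz)^{-1}=\sum_ja_j(1+m_jz)^{-1}$$
with the weights (5). In particular $\sum_ja_j=1$, and $W=\sum_jm_jE_j$ has density $\sum_ja_jm_j^{-1}e^{-x/m_j}$. The series $J_0(2\sqrt x)=\sum_l(-x)^l/(l!)^2$ shows that $\mathbb EJ_0(2\sqrt{xE_1})=e^{-x}$. These two facts prove the formula for $r$.

Now take the sizes (4). The case $k=1$ is immediate. For $k\ge2$,
$$W\ge\frac{kb}2\sum_{j\ge k/2}E_j,$$
and the sum is a Gamma variable of shape $\lfloor k/2\rfloor+1$. Hence
$$\mathbb EW^{-1}\le\frac{2}{kb\lfloor k/2\rfloor}\le\frac{12}{nk}.$$
We use the bound $|J_0(x)|\le\min\{1,x^{-1/2}\}$ for $x>0$ [20]. It gives $|r|\le1$ and, by Jensen's inequality,
$$|r(w)|\le\mathbb E(4wW)^{-1/4}\le\big(3/(nkw)\big)^{1/4}.$$
Finally, $|a_j|=j^k/(j!(k-j)!)$, so $\sum_j|a_j|\le(2k)^k/k!\le(2e)^k\le6^k$. ∎

### 6.3 Chebyshev weights

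*Proof of Proposition 3.* All roots of $\pi_k$ lie in $[0,1]$, so its coefficients alternate in sign and $\sum_j|a_j|=|\pi_k(-1)|$. The Chebyshev recurrence gives $|U_{L-1}(\mathrm i)|\le(1+\sqrt2)^{L-1}$. Thus $\sum_j|a_j|\le(3+2\sqrt2)^{2L-2}\le6^k$.

Put $u=e^{-bw}=\cos^2\theta$. Then
$$0\le r(w)=u\Big(\frac{\sin L\theta}{L\sin\theta}\Big)^4\le\min\Big\{1,\frac{u}{J^2(1-u)^2}\Big\}.$$
The first bound follows from $u/(1-u)^2=(2\sinh(bw/2))^{-2}\le(bw)^{-2}$.

For the second bound, let $y=Jbw$. If $y\le2$, then
$$J^{-2}\sum_{j\le J}ju^j\ge\frac1{2e^2}>\frac1{15}\ge\frac{r(w)}{15}.$$
If $y>2$, then $u^J(1+J(1-u))\le e^{-y}(1+y)<1/2$, and so
$$\sum_{j\le J}ju^j=\frac{u}{(1-u)^2}\Big[1-u^J\big(1+J(1-u)\big)\Big]\ge\frac{J^2r(w)}2.\qquad∎$$

## 7 Appendix: upper bounds

### 7.1 Lemmas for Theorems 1, 2 and 4

*Bias estimate.* The first lemma says that the plug-in bias cannot decay much faster than $1/m$.

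**Lemma 1.** *Let $f$ be admissible with $f(0)$ finite, and let $\gamma=D(0)/D(2\mu)$. For integers $1\le m\le M$,*
$$m\beta(m)\le24\gamma M\beta(M).$$

*Proof.* Let $\psi(y)=D(\mu+|y|)$, which is even and convex. Since $|f''|$ is nonincreasing, (9) shows that $D(x)/(x-\mu)^2$ is nonincreasing on $[0,\infty)$. Therefore
$$\psi(x-\mu)\le D(x)\le\gamma\psi(x-\mu)\quad(x\ge0),\qquad\psi(2y)\le4\psi(y).$$
Also $\psi'(y)/y$ is nonincreasing for $y>0$, so $\Psi(t)=\psi(\sqrt t)$ is concave, with $\Psi(0)=0$.

Let $\ell=\lceil M/m\rceil$. Let $Y_1,\dots,Y_\ell$ be independent copies of $\bar X_m-\mu$, and let $\epsilon_i$ be independent random signs. Jensen's inequality, Khintchine's bound $\mathbb E|\sum\epsilon_iy_i|\ge(\sum y_i^2/3)^{1/2}$ and the concavity of $\Psi$ give
$$\mathbb E_\epsilon\psi\Big(\frac1\ell\sum_i\epsilon_iY_i\Big)\ge\Psi\Big(\frac1{3\ell^2}\sum_iY_i^2\Big)\ge\frac1{3\ell^2}\sum_i\psi(Y_i).$$
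The $Y_i$ are centered, so symmetrization bounds the expectation of the left side by
$$\mathbb E\psi\Big(\frac2\ell\sum_iY_i\Big)\le4\beta(\ell m).$$
Hence $\beta(m)\le\gamma\,\mathbb E\psi(Y_1)\le12\gamma\ell\,\beta(\ell m)$. To conclude, note that $\ell\le2M/m$ and that $\beta$ is nonincreasing by Proposition 1. ∎

*Variance estimate.* The second lemma separates the linear fluctuations, which the weights leave unchanged, from the rest.

**Lemma 2.** *Let $0<\alpha\le1$. Let $f$ be continuous on $[0,1]$ and $C^2$ on $(0,1]$, with $f(0)=0$ and $|f''(x)|\le x^{\alpha-2}$. Let $T$ be a jackknife of $\sum_if(p_i)$ with sizes (4) and $\sum_j|a_j|\le6^k$. Put $\bar p_i=\max\{p_i,1/n\}$ and $K=\sum_i\min\{1,np_i\}$. Then*
$$\sqrt{\operatorname{Var}T}\le\sqrt{\frac{\operatorname{Var}f'(\bar p_{Z_1})}{n}}+\frac{7k\,6^k\sqrt K}{\alpha n^\alpha}.$$

*Proof.* For a subsample of size $m$ with counts $N_i$, let
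$$G_m=\sum_i\big[f(N_i/m)-f'(\bar p_i)N_i/m\big],$$
and let $\bar G_m$ be its average over all such subsamples. Since the weights sum to one,
$$T=\frac1n\sum_{t=1}^nf'(\bar p_{Z_t})+\sum_ja_j\bar G_{m_j},\qquad\operatorname{Var}\bar G_m\le\operatorname{Var}G_m.\tag{10}$$

We apply the Efron–Stein inequality to $G_m$. We compare it with the same expression after one observation is removed from the counts, keeping the denominator $m$. For $1\le N\le m$,
$$\Big|f\Big(\frac Nm\Big)-f\Big(\frac{N-1}m\Big)-\frac1mf'\Big(\frac Nm\Big)\Big|\le m^{-\alpha}\int_{N-1}^N(y-N+1)y^{\alpha-2}dy\le\frac{n^{1-\alpha}}{\alpha mN},$$
where we used $(y-N+1)/y\le1/N$. Both $N/m$ and $\bar p_i$ are at least $1/n$, so
$$|f'(N/m)-f'(\bar p_i)|\le n^{1-\alpha}\big|\log(N/(m\bar p_i))\big|.$$
There are $N_i$ observations equal to $i$. Consequently,
$$\operatorname{Var}G_m\le\frac{2n^{2-2\alpha}}{\alpha^2m^2}\sum_i\mathbb E\Big[\mathbf 1\{N_i\ge1\}+N_i\log^2\frac{N_i}{m\bar p_i}\Big].$$

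The logarithmic mean exceeds the geometric mean, so $x\log^2(x/a)\le(x-a)^2/a$. If $p_i\ge1/n$, the expectation is therefore at most $2$. If $p_i<1/n$, the same inequality gives $N_i\log^2N_i\le N_i(N_i-1)$, and the expectation is at most
$$mp_i+2(mp_i)^2+2mp_i\log^2(n/m)\le5np_i.$$
Thus $\operatorname{Var}G_m\le10Kn^{2-2\alpha}/(\alpha m)^2$. The claim follows from (10), Minkowski's inequality and $m_j\ge n/(2k)$. ∎

### 7.2 Proof of Theorem 4

Integrate the bounds $0\le r(w)\le15J^{-2}\sum_{j\le J}je^{-jbw}$ of Proposition 3 against $\nu$, and use (8). This gives the main inequality.

Under the assumption of (i), its right side is at most $15A(Jb)^{-\theta}$, and (7) concludes.

For (ii), Lemma 1 with $M=nk$ gives $j\beta(jb)\le24\gamma(nk/b)\beta(nk)$ for every $j\le J$. The right side is then at most $360\gamma\,\frac{nk}{Jb}\,\beta(nk)$, and (7) concludes again. ∎

### 7.3 Proof of Theorems 1 and 2

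For entropy, Lemma 2 applies with $\alpha=1$. Truncation does not increase the variance, so
$$\operatorname{Var}(\log\bar p_{Z_1})\le\min\{v(P),\log^2n\}.\tag{11}$$

*Proof of Theorem 1.* Let $k=k_n$, and let $\nu$ represent $\beta_P$. For $0<w\le1$, (2) gives
$$\nu((0,w])\le e\,\beta_P(\lfloor1/w\rfloor)\le e\log(1+2Sw).$$
Since $\int_0^\infty y^{-5/4}\log(1+y)\,dy$ is finite,
$$\int_{(0,1]}w^{-1/4}d\nu(w)=\nu((0,1])+\frac14\int_0^1w^{-5/4}\nu((0,w])\,dw\le CS^{1/4}.$$
By Proposition 2, the interval $(0,1]$ contributes at most $C(S/(nk))^{1/4}$ to the absolute bias.

For $w>1$ we have $|r(w)|\le6^ke^{1-b}e^{-w}$. Since $b\ge n/(2k_n)$, this range contributes at most $6^ke^{1-b}\beta_P(1)\le C\log(1+S)/n$.

Finally, $K\le\min\{S,n\}\le\sqrt{Sn}$ and $k6^k\le Cn^{1/4}$. By Lemma 2 and (11), the standard deviation is at most $C(\log n+S^{1/4})/\sqrt n$. Each of these terms is at most $C(S/(n\log n))^{1/4}$. ∎

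*Proof of Theorem 2.* Put $M=nk$. Apply Theorem 4(ii) to each symbol and sum. This bounds the absolute bias by $C\beta_P(M)$.

We next bound $K$. Write $\beta_p(m)$ for the plug-in bias of one symbol of probability $p$. Size-biasing gives
$$\beta_p(m)=p\,\mathbb E\log\frac{1+B}{mp},\qquad B\sim\mathrm{Bin}(m-1,p).\tag{12}$$
For $0<p\le1/2$, take $m=\min\{M,\lfloor1/(2p)\rfloor\}$. Then $\beta_p(m)\ge p\log2$ and $mp\ge\min\{Mp,1/4\}$. By Lemma 1,
$$\min\{1,Mp\}\le CM\beta_p(M).$$
At most one symbol has probability above $1/2$. Hence $K\le1+CM\beta_P(M)$, and
$$\frac{7k6^k\sqrt K}{n}\le\frac{7k6^k}{n}+Ck^{3/2}6^k\sqrt{\frac{\beta_P(M)}n}\le\beta_P(M)+\frac{C\,40^k}{n}.$$
For $k\le k_n$ we have $40^k\le40n^{0.47}$. Lemma 2 and (11) complete the proof. ∎

### 7.4 Proof of the corollaries

*Proof of Corollary 1.* Consider one symbol and $f(x)=x^\alpha$. If $p\le1/m$, then $\beta(m)\le p^\alpha\le m^{-\alpha}$. Otherwise we use $D(x)\le D(0)(x-p)^2/p^2$ and $D(0)\le p^\alpha$, which give $\beta(m)\le p^{\alpha-1}/m\le m^{-\alpha}$. By Theorem 4(i), the total bias is at most $120S(nk)^{-\alpha}$.

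In Lemma 2 we have $K\le S$ and $k6^k\le CS^{1/4}$, so the second term is at most $C_\alpha S^{3/4}n^{-\alpha}$. For the first term,
$$\operatorname{Var}f'(\bar p_{Z_1})\le\sum_ip_i\bar p_i^{\,2\alpha-2}\le\begin{cases}Sn^{1-2\alpha},&\alpha\le1/2,\\S^{2-2\alpha},&\alpha>1/2.\end{cases}$$
Adding these bounds proves the claim. ∎

*Proof of Corollary 2.* Part (i) is Theorem 4 with $f=\log$.

For (ii), let $X_t=p(y\mid z_t)/p(y)$. Under the product of the marginals and conditionally on $y$, these variables are i.i.d. with mean one. The law that defines $I_m$ has density $X_1$ with respect to this product. By exchangeability,
$$I-I_m=\mathbb E_{\rm prod}[X_1\log\bar X_m]=\mathbb E_{\rm prod}[\bar X_m\log\bar X_m].$$
This is the average over $y$ of the plug-in bias for $f(x)=-x\log x$. Apply Theorem 4(ii) conditionally on $y$ and integrate. ∎

## 8 Appendix: lower bound

### 8.1 Lemmas for Theorem 3

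Fix an entropy jackknife (3), and let $\delta=\sup_{P\in\mathcal M_S}|\mathbb ET-H(P)|$. Its bias at $P$ is $\sum_ig(p_i)$, where $g(p)=\sum_ja_j\beta_p(m_j)$ is continuous on $[0,1]$ and $g(0)=0$. Put
$$q(p)=g(p)/p,\qquad R(p)=\sum_ja_j(1-p)^{m_j-1}.$$
By (12), $q(p)+\log p$ is a polynomial. We bound $q$ in terms of $\delta$, express $R$ in terms of $q$, and then integrate $R$ against a test function.

**Lemma 3.** *For each integer $1\le d\le(S-1)/2$ and all $p\in(0,1]$,*
$$|q(p)-q(1/d)|\le20\delta\Big(\frac1{dp}+dp\Big).$$

*Proof.* Let $x,y\ge0$ with $x+y\le1/d$. Compare a distribution with $d$ atoms of mass $x$ and $d$ atoms of mass $y$ to one with $d$ atoms of mass $x+y$. In both, put the remaining mass on one further atom. This gives
$$|g(x)+g(y)-g(x+y)|\le2\delta/d.\tag{13}$$

The function $\tilde g(x)=g(x)-xq(1/d)$ also satisfies (13), and it vanishes at $1/d$. Let $A$ be the maximum of $|\tilde g|$ on $[0,1/d]$. Taking $y=x$ gives $|\tilde g|\le A/2+\delta/d$ on the left half of this interval. Taking $y=1/d-x$ then gives $|\tilde g|\le A/2+3\delta/d$ on the right half. Hence $A\le6\delta/d$, that is,
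$$|q(p)-q(1/d)|\le6\delta/(dp)\qquad\text{for }p\le1/d.$$

For $p>1/d$, apply (13) with $\lfloor1/p\rfloor\ge1/(2p)$ in place of $d$ and with $x=y=p/2$. We get $|q(p)-q(p/2)|\le4\delta$. After at most $2dp$ halvings, $p$ lands in $(1/(2d),1/d]$. Thus $|q(p)-q(1/d)|\le8\delta dp+12\delta\le20\delta dp$. ∎

**Lemma 4.** *There is a random variable $\eta\in(0,1]$ with $\mathbb E\eta^{-1}=2$ such that $Q(p)=\mathbb Eq(p\eta)$ satisfies*
$$(p^2Q'(p))'=-R(p).$$
*Moreover, $Q(p)+\log p$ is a polynomial.*

*Proof.* The function $\kappa(u)=\int_0^1(1-u)^t\,dt$ decreases from $1$ to $0$ on $[0,1]$. Let $\xi$ have density $-\kappa'$. For integers $l\ge0$,
$$\log\frac{l+2}{l+1}=\int_0^1(1-u)^l\kappa(u)\,du.$$
Let $B\sim\mathrm{Bin}(m-1,p)$. Differentiating the binomial expectation and integrating by parts,
$$p\frac{d}{dp}\mathbb E\log(1+B)=\int_0^1p(m-1)(1-pu)^{m-2}\kappa(u)\,du=1-\mathbb E(1-p\xi)^{m-1}.$$
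With (12) and $\sum_ja_j=1$, this yields
$$pq'(p)=-\mathbb ER(p\xi).\tag{14}$$

We now construct an independent $\eta$ such that $\xi\eta$ is uniform. The binomial series gives $\kappa(u)=1-\sum_{l\ge1}\kappa_lu^l$, with $\kappa_l\ge0$, $\kappa_1=1/2$ and $\sum_l\kappa_l=1$. For $z>0$, put
$$F(z)=z\,\mathbb E\xi^{z-1}=\sum_{l\ge1}l\kappa_l\frac{z}{z+l-1}.$$
This function is positive and has a completely monotone derivative. It satisfies $F(0+)=1/2$ and $F(1)=1$. The reciprocal of a positive function with completely monotone derivative is completely monotone, and is therefore a Laplace transform by Bernstein's theorem [21, Chapters 1 and 3]. So
$$1/F(z)=\int_{[0,\infty)}e^{-zt}\,d\sigma(t)$$
for a positive measure $\sigma$ of mass $2$.

Let $\eta=e^{-t}$, where $t$ is independent of $\xi$ and has the probability law $e^{-t}d\sigma(t)$. Then $\mathbb E\eta^{-1}=2$ and $\mathbb E(\xi\eta)^{z-1}=1/z$. Hence $\xi\eta$ is uniform on $[0,1]$.

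Since $\mathbb E|\log\eta|<\infty$, the function $Q(p)+\log p$ is a polynomial. By (14),
$$pQ'(p)=-\mathbb ER(p\xi\eta)=-\frac1p\int_0^pR(x)\,dx.$$
Multiply by $p$ and differentiate. ∎

**Lemma 5.** *Let $\Lambda=2\sum_j(m_j+2)$. There is a smooth function $h$ on $[0,1)$ such that $h$ and $h'$ tend to $0$ at $1$, and*
$$\int_0^1hR=1,\qquad|h^{(l)}(p)|\le C\Lambda^{l+1}(1+\Lambda p)^{-5}\quad(l=0,1,2).$$

*Proof.* Put $\theta_j=(m_j+2)/\Lambda$, so that $\sum_j\theta_j=1/2$. Define
$$\Phi(z)=\Big(\frac z{z+1}\Big)^9\prod_j\frac{z-\theta_j}{z+\theta_j},\qquad\omega(w)=-\frac1{2\pi\mathrm i}\oint_{|z+1|=1}\Phi(z)e^{zw}\,dz.$$
The rational function $1-\Phi$ vanishes at infinity and has all its poles inside the contour. So $\omega$ is its inverse Laplace transform. In particular,
$$\int_0^\infty\omega(w)e^{-\theta_jw}dw=1-\Phi(\theta_j)=1.$$

On the contour, $\operatorname{Re}z=-|z|^2/2$. Therefore
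$$\Big|\frac{z-\theta_j}{z+\theta_j}\Big|^2=\frac{(1+\theta_j)|z|^2+\theta_j^2}{(1-\theta_j)|z|^2+\theta_j^2}\le\frac{1+\theta_j}{1-\theta_j}\le e^{3\theta_j},$$
and $|\Phi(z)|\le e^{3/4}|z|^9$. For $l\le2$ and $w\ge0$, it follows that
$$|\omega^{(l)}(w)|\le C\oint|z|^9e^{-w|z|^2/2}\,|dz|\le C(1+w)^{-5}.$$

Now set $h(p)=\Lambda e^{-2w}\omega(\Lambda w)$, where $w=-\log(1-p)$. For each $j$,
$$\int_0^1h(p)(1-p)^{m_j-1}dp=\int_0^\infty\Lambda\,\omega(\Lambda w)e^{-(m_j+2)w}dw=1,$$
so $\int hR=\sum_ja_j=1$. The derivative bounds and the limits at $1$ follow from $dw/dp=e^w$, $w\ge p$ and $\Lambda\ge1$. ∎

### 8.2 Proof of Theorem 3

*Part (i).* Let $d=\min\{\lfloor(S-1)/2\rfloor,\Lambda\}$ and $\tilde Q=Q-q(1/d)$. Lemma 3, together with $\eta\le1$ and $\mathbb E\eta^{-1}=2$, gives
$$|\tilde Q(p)|\le40\delta\Big(\frac1{dp}+dp\Big).$$
By Lemmas 4 and 5 and two integrations by parts,
$$1=-\int_0^1h\,(p^2\tilde Q')'=-\int_0^1\tilde Q\,(p^2h')'.$$
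The boundary terms vanish at $0$ because $\tilde Q+\log p$ is a polynomial, and at $1$ because $h$ and $h'$ tend to zero.

Lemma 5 also gives $|(p^2h')'|\le C\Lambda^2p(1+\Lambda p)^{-4}$. Integrating,
$$1\le C\delta\Big(\frac\Lambda d+\frac d\Lambda\Big)\le\frac{2C\delta\Lambda}{d}.$$
Since $d\ge\min\{S/4,\Lambda\}$ and $\Lambda\le6\sum_jm_j$, we obtain $\delta\ge c\min\{1,S/\sum_jm_j\}$.

*Part (ii).* The error is at least the absolute bias. As $\sum_jm_j\le nk$ and $S\le nk$, part (i) bounds it below by $cS/(nk)$. Combining this with (1) gives the lower bound.

For the upper bound, the assumption implies $n\ge S/\log S\ge\sqrt S$, so $k_n\ge(\log S)/16$. Let $k'=\min\{k,k_n\}$. After adding zero weights, $T^{\rm ch}_{k'}$ is a jackknife of order $k$. Theorem 2, inequality (2) and the standard bound $v(P)\le C\log^2S$ on $\mathcal M_S$ give
$$\mathcal E(T^{\rm ch}_{k'},P)\le C\Big(\frac S{nk'}+\frac{\log S}{\sqrt n}\Big)\le C\Big(\frac S{n\min\{k,\log S\}}+\frac{\log S}{\sqrt n}\Big).\qquad∎$$
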